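# Gradient Descent with Dynamic Dropout Rates: Acceleration without Momentum for Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study gradient descent in which each coordinate of the update is retained with probability $p$ and dropped otherwise. On the dual variables of a regression problem, this is random minibatch sampling. The objective is a convex function on $\mathbb R^d$ with coordinate smoothness $\ell$, plus a separable convex penalty handled by proximal steps. Suppose it grows quadratically with constant $\mu$, and put $\kappa=\max\{1,\ell/\mu\}$.

We construct a predetermined schedule of learning rates and dropout rates that halves the mean squared distance to the minimizers with an expected $O(d\kappa^{\vartheta}\log^4(2d\kappa))$ partial derivatives, where $\vartheta=\log2/\log(1+\sqrt2)<0.7865$. The classical bound is $O(d\kappa)$. The method uses neither momentum nor averaging, and its exponent equals that of the silver schedule for exact gradients. The dropout rate has to vary: if $\kappa\ge3$ and $d\ge\kappa\log^4\kappa$, every predetermined learning rate sequence with constant $p$ needs $\Omega(d\kappa)$ partial derivatives in the worst case, already in the linear model. We deduce acceleration for dual minibatch methods with smooth convex losses and a strongly convex regularizer, and for ordinary minibatch gradient descent on smooth convex objectives under strong growth.

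*Keywords:* Gradient Descent, Dropout, Random Minibatch Sampling, Coordinate Descent, Learning Rate Schedules, Acceleration

## 1 Introduction

Dropout and random minibatch sampling both replace a gradient by a cheaper random version of it. Mash'al [12] treats them in a single framework for the linear model, where a diagonal Bernoulli matrix acts either on the parameters or on the observations. That analysis keeps the learning rate and the dropout rate constant. It leaves open what happens for non-linear models, and whether changing the dropout rate during training can make training more efficient.

For exact gradients, a schedule alone can accelerate training. The silver schedule [2] inserts rare, very long steps and reduces the dependence on the condition number from the power $1$ to the power

$$\vartheta=\frac{\log 2}{\log\rho}\approx0.7864,\qquad \rho=1+\sqrt2 .$$

Dropout appears to obstruct this mechanism. If only one coordinate in $d$ is retained, the variance of the gradient estimate is about $d$ times the squared gradient, and long steps amplify errors.

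This paper shows that the obstruction is real at a constant dropout rate, and that a varying rate removes it. The positive result holds for general convex losses with separable penalties.

### 1.1 Outline

Section 2 defines the update and the schedule. Section 3 proves the main result, Theorem 3.5. Section 4 transfers it to random minibatches. Section 5 proves the lower bound for constant dropout rates, and Section 6 lists what remains open. The cost of the schedule is computed in Appendix A.

### 1.2 Research questions

Our main question is: *can a schedule for the dropout rate achieve something that no schedule for the learning rate can?* We divide it into three parts.

The first is whether gradient descent with dropout can be accelerated without momentum. Throughout, dropout acts on the update, as in the simplified scheme of [5] and [12, Section 3.1]. Theorem 3.5 gives a positive answer for convex, coordinate-smooth losses with separable convex penalties.

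The second is whether the gain carries over to random minibatches. It does for the dual form of regularized empirical risk minimization (Theorem 4.2), and for the primal form under strong growth (Theorem 4.4).

The third is whether the dropout rate really has to change. Theorem 5.1 shows that it does in high dimension.

The table gives the number of partial derivatives needed to halve the mean squared error of a $\mu$-strongly convex objective, up to logarithms. Here $L$ is the global smoothness constant, which can be as large as $d\ell$.

| Method | Partial derivatives |
|---|---|
| Constant learning rate and dropout rate [13, 14] | $d\kappa$ |
| Silver learning rates, no dropout [2, 4] | $d(L/\mu)^{\vartheta}$, up to $d(d\kappa)^{\vartheta}$ |
| Any predetermined learning rates, constant dropout rate, $d\ge\kappa\log^4\kappa$ (Theorem 5.1) | at least $d\kappa$ |
| **Both rates scheduled (Theorem 3.5)** | $d\kappa^{\vartheta}$ |
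| With momentum [11, 13] | $d\sqrt\kappa$ |

Momentum remains faster. Our result concerns what the unmodified update can do.

### 1.3 Literature review

The moments of dropout iterates in the linear model were analyzed in [5]. The minibatch counterpart appears in [12] and was extended to general random weights in [6]. Dropout on the update is also a form of randomized coordinate descent [13, 14], and on dual variables it is a form of stochastic dual coordinate ascent [16]. The accelerated versions of these methods [7, 11, 13] maintain additional sequences of iterates.

For quadratic losses, acceleration by learning rates goes back to Young [20]. The stability of such schedules is studied in [1]. Long and short stochastic steps are combined in [10] for least squares problems with several separated scales. Yarotsky [19] accelerates stochastic gradient descent on quadratics by adding memory.

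For general smooth convex losses, the exponent $\vartheta$ is due to Altschuler and Parrilo [2]. It was extended to proximal gradient descent in [4] and to the relaxed proximal point method in [18]. Rules for joining two schedules by a long step were developed in [8, 21]. All of these results use exact gradients or exact proximal maps. The closest stochastic work known to us is that of Bai and Zhou [3], who design and compose long-step schedules for a given noise level. By Theorem 5.1, an approach that fixes the dropout rate cannot improve on $d\kappa$ in high dimension.

The recursive pattern of our learning rates is taken from [2, 8, 21]. The one-step estimates in Lemma 3.1 are standard [9, 14]. Our contribution has three parts: an inequality that survives joining under noise, an initial cycle whose cost depends only logarithmically on $L/\ell$, and an allocation of dropout rates that preserves the exponent $\vartheta$. To our knowledge, this is the first dimension-uniform improvement of the power of $\kappa$, up to logarithms, for randomized coordinate descent without momentum on general convex objectives.

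### 1.4 Notation and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\log$ for the natural logarithm. The letter $C$ denotes universal constants that may change between occurrences. A $p$-dropout matrix is a diagonal matrix with independent $\operatorname{Bernoulli}(p)$ entries.

For a proper closed convex function $F$, the conjugate is $F^*$, and the Moreau envelope is

$$F_\tau(\beta)=\min_z\Big\{F(z)+\frac{\|z-\beta\|^2}{2\tau}\Big\},\qquad\tau>0 .$$

It is finite and convex. The minimizer is denoted by $\operatorname{prox}_{\tau F}(\beta)$.

## 2 What is a dynamic dropout schedule?

### 2.1 Description of the update

**Assumption 2.1.** *The objective is $F=f+\Psi$. The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and for all $\beta$, $t$ and coordinate vectors $e_j$,*

$$f(\beta+te_j)\le f(\beta)+t\,\partial_jf(\beta)+\tfrac{\ell}{2}t^2 .$$

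*The penalty is $\Psi(\beta)=\sum_j\Psi_j(\beta_j)$, with each $\Psi_j$ proper, closed and convex.*

Fix $L\ge\ell$ such that $f(\beta+v)\le f(\beta)+\langle\nabla f(\beta),v\rangle+\frac L2\|v\|^2$ for all $\beta,v$. The value $L=d\ell$ is always admissible, because convexity gives $f(\beta+v)\le d^{-1}\sum_jf(\beta+dv_je_j)$.

For $\beta\in\operatorname{dom}\Psi$, a step with learning rate $\alpha$ and a fresh $p$-dropout matrix $D$ is

$$\beta\ \longmapsto\ \beta-\alpha D\,g_\alpha(\beta),\qquad g_\alpha(\beta)=\frac{\beta-\operatorname{prox}_{\alpha\Psi}(\beta-\alpha\nabla f(\beta))}{\alpha}. \tag{1}$$

Without a penalty, this is $\beta\mapsto\beta-\alpha D\nabla f(\beta)$. By separability, the step stays in $\operatorname{dom}\Psi$ and requires only the retained partial derivatives. Its expected cost is $dp$.

It is convenient to describe a step by its mean length $h=\alpha p$ and its relative variance $s=(1-p)/p$. Thus

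$$p=\frac1{1+s},\qquad\alpha=h(1+s).$$

With $g=g_\alpha(\beta)$ and $\xi=(D/p-I)g$, the step becomes

$$\beta\longmapsto\beta-h(g+\xi),\qquad \mathbb E[\xi\mid\beta]=0,\qquad\mathbb E[\|\xi\|^2\mid\beta]= s\|g\|^2. \tag{2}$$

A *schedule* is a finite list of pairs $(h,s)$. Its *length* is the sum of its $h$-values.

### 2.2 Description of the schedule

Fix a depth $J\ge3$ and put

$$K=6J,\qquad R=\frac{\rho}{\sqrt{1+1/J}},\qquad r=R-2,\qquad T_j=\frac{R^j}{\ell}.$$

We define schedules $\mathcal S_j(c)$ for $0\le j\le J$ and an accuracy parameter $c\ge2J$.

**The short cycle.** Put

$$q=\frac{cL}{\ell},\qquad N=\lceil14q\log q\rceil,\qquad\sigma=\frac1{2c(K+7\log q)} .$$

The schedule $\mathcal S_0(c)$ consists of the steps

$$h=\frac1{\ell N},\qquad s_m=\sigma\min\{m,N-m\},\qquad m=0,\dots,N-1. \tag{3}$$

The dropout rate rises during the first half of this cycle and falls during the second.

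**The long steps.** With $c'=2J+(2-\sqrt2)(1+1/J)^2c$, set

$$\mathcal S_{j+1}(c)=\Big[\ \mathcal S_j(c'),\quad\Big(rT_j,\ \frac1{KJc'}\Big),\quad\mathcal S_j(\sqrt2\,c)\ \Big]. \tag{4}$$

The length of $\mathcal S_j(c)$ is $T_j$. The final schedule is $\mathcal S_J(2J)$, which depends only on $J$, $\ell$ and $L$.

**Lemma 2.2.** *The parameters satisfy*

$$\tfrac1{12}\le r\le\sqrt2-1,\qquad 2-(1+r)^2\ge\frac2J,\qquad T_J\ge\frac{\rho^J}{2\ell}. \tag{5}$$

*Put $\Lambda=J+\log(L/\ell)$. The schedule $\mathcal S_J(2J)$ has at most $C(L/\ell)J^2\Lambda2^J$ steps. Exactly $2^J$ of them have $s=0$, and the sum of $1/s$ over the others is at most $CJ^2\Lambda^22^J$. In particular, $\sum_kp_k\le CJ^2\Lambda^22^J$.*

The proof is in Appendix A.

## 3 Gradient descent with dynamic dropout

Assumption 2.1 holds throughout this section. The masks take finitely many values, so all expectations below are finite sums.

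### 3.1 Analysis of a single step

For $\beta\in\operatorname{dom}\Psi$, define

$$\psi_\alpha(\beta)=\max_v\Big\{-2\langle\nabla f(\beta),v\rangle-2\,\frac{\Psi(\beta+\alpha v)-\Psi(\beta)}{\alpha}-\|v\|^2\Big\}.$$

The maximum is attained at $v=-g_\alpha(\beta)$. Put $w_\alpha=\psi_\alpha-\|g_\alpha\|^2$. When $\Psi=0$, we have $\psi_\alpha=\|\nabla f\|^2$ and $w_\alpha=0$.

**Lemma 3.1.** *The function $\alpha\mapsto\psi_\alpha(\beta)$ is non-increasing. Write $g=g_\alpha(\beta)$ and $w=w_\alpha(\beta)$. Then $w\ge0$, and for all $z$,*

$$F(z)\ge F(\beta)+\langle g,z-\beta\rangle-\tfrac12\alpha w. \tag{6}$$

*If $Lh+\ell hs\le\theta$, the step (2) satisfies*

$$\mathbb E\,F\big(\beta-h(g+\xi)\big)\le F(\beta)-\tfrac h2\big((2-\theta)\|g\|^2+w\big). \tag{7}$$

*Proof.* Difference quotients of a convex function are non-decreasing, which gives the first claim. Let $\bar\beta=\beta-\alpha g$. Evaluating $\psi_\alpha$ at its maximizer gives

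$$\langle\nabla f(\beta),\bar\beta-\beta\rangle+\Psi(\bar\beta)-\Psi(\beta)=-\alpha\|g\|^2-\tfrac12\alpha w. \tag{8}$$

Since $g-\nabla f(\beta)\in\partial\Psi(\bar\beta)$,

$$F(z)\ge f(\beta)+\langle\nabla f(\beta),z-\beta\rangle+\Psi(\bar\beta)+\langle g-\nabla f(\beta),z-\bar\beta\rangle .$$

By (8), this is (6). Taking $z=\beta$ shows that $w\ge0$.

The coordinates of $\xi$ are independent and centered. Adding them one at a time and using coordinate smoothness, we obtain

$$\mathbb Ef(\beta-hg-h\xi)\le f(\beta-hg)+\tfrac\ell2h^2s\|g\|^2\le f(\beta)+p\langle\nabla f(\beta),\bar\beta-\beta\rangle+\tfrac12\theta h\|g\|^2 .$$

The expected penalty after the step is $\Psi(\beta)+p(\Psi(\bar\beta)-\Psi(\beta))$. Adding these two expressions and applying (8) proves (7). $\square$

### 3.2 The defect of a schedule

Run a schedule of length $T$ from $\beta_0$, and call the last iterate $\beta_+$. With $g_k$ and $\xi_k$ as in (2), set

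$$V=\sum_kh_kg_k,\qquad M=\sum_kh_k\xi_k,\qquad\text{so that}\qquad\beta_+=\beta_0-V-M .$$

Define

$$B=\sup_z\big\{T\big(F(\beta_+)-F(z)\big)+\langle V,z-\beta_+\rangle\big\},\qquad S=\mathbb E\|V\|^2-2\,\mathbb EB .$$

The variable $B$ measures how far $V/T$ is from being a subgradient at $\beta_+$. It is non-negative, by the choice $z=\beta_+$, and finite, by (6). The supremum is taken separately for each realization, so $z$ may depend on any of the masks.

We abbreviate $\psi_*=\psi_{1/(12\ell)}$.

**Definition 3.2.** A schedule of length $T$ has *defect* $\varepsilon\in[0,1]$ if, for every $\beta_0\in\operatorname{dom}\Psi$,

$$S\ge(1-\varepsilon)T^2\,\mathbb E\psi_*(\beta_+)+K\,\mathbb E\|M\|^2. \tag{9}$$

The first term on the right will pay for a subsequent long step. The second will pay for the correlation between the noise and later gradients.

### 3.3 Analysis of the short cycle

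In the middle of a short cycle, the noise in one step can be much larger than the gradient. We control the gradient at the end of the cycle through a Moreau envelope whose parameter shrinks with the remaining time.

**Lemma 3.3.** *The schedule $\mathcal S_0(c)$ has defect $1/c$.*

*Proof.* Put $\theta=L/(\ell N)+\sigma$, so that $Lh+\ell hs_m\le\theta$ for every $m$. Since $q\ge6$, we have $48\le N\le q^3$ and $6+\log N\le7\log q$. Hence

$$\theta(6+\log N)+K\sigma\le1/c. \tag{10}$$

Let $\beta_0,\dots,\beta_N$ be the iterates, and let $g_m,w_m$ be the quantities of Lemma 3.1 at step $m$. Define

$$\tau_m=(N+4-m)h,\qquad P_m=\frac{2}{\tau_m}\big(F(\beta_m)-F_{\tau_m}(\beta_m)\big)\ge0 .$$

*Step 1: bounds on $P_m$.* For $m<N$, we have $\alpha_m=h(1+s_m)\le\tau_m/4$, because $\sigma\le1/4$. Inserting (6) into the definition of the envelope gives

$$P_m\le\|g_m\|^2+\frac{\alpha_m}{\tau_m}w_m\le\|g_m\|^2+\frac{w_m}4. \tag{11}$$

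For $m=N$, write $\tau=\tau_N=4h\le1/(12\ell)$ and test the envelope at $\beta_N-\tau g_\tau(\beta_N)$. Smoothness and (8) give

$$P_N\ge\psi_\tau(\beta_N)-L\tau\|g_\tau(\beta_N)\|^2\ge(1-4\theta)\psi_*(\beta_N). \tag{12}$$

*Step 2: $\mathbb EP_m$ is almost non-increasing.* Let $\mathbb E_m$ denote expectation given the first $m$ masks. By Jensen's inequality, and because $\|a+b\|^2/(\tau+h)\le\|a\|^2/\tau+\|b\|^2/h$ for any $\tau>0$,

$$\mathbb E_mF_{\tau_{m+1}}(\beta_{m+1})\ge F_{\tau_{m+1}}(\beta_m-hg_m)\ge F_{\tau_m}(\beta_m)-\tfrac h2\|g_m\|^2 .$$

Subtract this from (7) and use (11):

$$\tau_{m+1}\mathbb E_mP_{m+1}\le\tau_mP_m-h\big((1-\theta)\|g_m\|^2+w_m\big)\le(\tau_{m+1}+\theta h)P_m .$$

Thus $\mathbb EP_{m+1}\le\big(1+\theta/(N+3-m)\big)\mathbb EP_m$. Since $\sum_{k=4}^{N+3}1/k\le\log N$, we conclude from (12) that, for all $m$,

$$\mathbb EP_m\ge(1-\theta\log N)(1-4\theta)\,\mathbb E\psi_*(\beta_N). \tag{13}$$

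*Step 3: a lower bound on $S$.* Applying (6) at every iterate yields

$$B\le h\sum_{k<N}\Big(F(\beta_N)-F(\beta_k)+\langle g_k,\beta_k-\beta_N\rangle+\tfrac12\alpha_kw_k\Big).$$

For $m\ge k$, we have $\mathbb E\langle g_k,\xi_m\rangle=0$. Therefore

$$2h\sum_{k<N}\mathbb E\langle g_k,\beta_k-\beta_N\rangle=2h^2\sum_{k\le m<N}\mathbb E\langle g_k,g_m\rangle=\mathbb E\|V\|^2+h^2\sum_{m<N}\mathbb E\|g_m\|^2 .$$

By (7),

$$2h\sum_{k<N}\mathbb E\big[F(\beta_k)-F(\beta_N)\big]\ge h^2\sum_{m<N}(m+1)\,\mathbb E\big[(2-\theta)\|g_m\|^2+w_m\big].$$

Also $\mathbb E\|M\|^2\le h^2\sum_ms_m\mathbb E\|g_m\|^2$, and $s_m\le\sigma(2m+1)$. Together these give

$$S-K\mathbb E\|M\|^2\ge h^2\sum_{m<N}\mathbb E\Big[(2m+1)(1-\theta-K\sigma)\|g_m\|^2+(m-s_m)w_m\Big].$$

The term with $m=0$ is non-negative because $s_0w_0=0$. For $m\ge1$, we have $m-s_m\ge3m/4\ge(2m+1)/4$. By (11), the $m$th term is then at least $(2m+1)(1-\theta-K\sigma)\mathbb EP_m$.

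Finally, $h^2\sum_{m=1}^{N-1}(2m+1)=(1-N^{-2})T_0^2\ge(1-\theta)T_0^2$. Using (13),

$$S-K\mathbb E\|M\|^2\ge\big(1-\theta(6+\log N)-K\sigma\big)T_0^2\,\mathbb E\psi_*(\beta_N).$$

The claim follows from (10). $\square$

### 3.4 Analysis of a long step

The next lemma shows that the two halves of a joined schedule contribute unequally to its defect. The defect of the first half is divided by $R^2$.

**Lemma 3.4.** *Consider two schedules of the same length $T\ge1/\ell$, with defects $\varepsilon_1$ and $\varepsilon_2\le1/2$. Suppose that $\varepsilon:=\varepsilon_1+Ks\le1/J$. Running the first schedule, then the step $(rT,s)$, and then the second schedule gives a schedule of length $RT$ and defect $\varepsilon_2+\varepsilon/R^2$.*

*Proof.* Multiplying $F$ by $T$ and dividing the learning rates by $T$ leaves the iterates and (9) unchanged. We may therefore take $T=1$.

Let $\beta'$ and $\beta''$ be the last iterates of the two halves. Denote their quantities from Section 3.2 by $V_i,M_i,B_i,S_i$, with expectations taken over the whole run. Conditioning on its starting point shows that (9) holds for the second half as well.

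The long step has learning rate $\alpha=r(1+s)\ge1/(12\ell)$. Let $g,w,\xi$ be its quantities, and put $U=V_2-g$ and $\Xi=r\xi+M_2$. Then

$$\beta'-\beta''=rg+V_2+\Xi .$$

Conditionally on the first half, $\Xi$ has mean zero. It is therefore uncorrelated with $V_1$, $M_1$ and $g$. Write

$$G=\mathbb E\|g\|^2,\quad A=\mathbb E\langle g,U\rangle,\quad Q=\mathbb E\|U\|^2,\quad Z=\mathbb E\langle U,\Xi\rangle,$$

$$\delta=\mathbb E[F(\beta')-F(\beta'')],\qquad \zeta=\tfrac12\alpha\,\mathbb Ew .$$

*Step 1: splitting $S$.* The definitions of $B_1$ and $B_2$, together with (6) at $\beta'$, give

$$B\le B_1+B_2+\tfrac12r\alpha w-(1+r)\big(F(\beta')-F(\beta'')\big)+\langle V_1+rg,\beta'-\beta''\rangle .$$

We take expectations and use the identity

$$\|V_1+rg+V_2\|^2-2\langle V_1+rg,\,rg+V_2\rangle=\|V_1\|^2+\|V_2\|^2-r^2\|g\|^2 .$$

The result is

$$S\ge S_1+S_2+2(1+r)\delta-r^2G-2r\zeta. \tag{14}$$

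*Step 2: comparing the endpoints.* Choosing $z=\beta'$ in the definition of $B_2$ gives

$$2\delta\ge S_2+(1+2r)G+2(1+r)A+Q+2Z. \tag{15}$$

Choosing $z=\beta''$ in (6) gives

$$\delta\le(1+r)G+A+\zeta. \tag{16}$$

Since $B_2\ge0$, we have $S_2\le\mathbb E\|V_2\|^2$, which reads $2A\ge S_2-G-Q$. Substituting this into (15) gives

$$2\delta\ge(2+r)S_2+rG-rQ+2Z. \tag{17}$$

Inequalities (15) and (16) imply $G\ge S_2+2rA+Q+2Z-2\zeta$. The same substitution now gives

$$(1+r)G\ge(1+r)S_2+(1-r)Q+2Z-2\zeta. \tag{18}$$

*Step 3: combining the estimates.* By Lemma 3.1, $\psi_*(\beta')\ge\psi_\alpha(\beta')=\|g\|^2+w$. Hence

$$S_1\ge(1-\varepsilon_1)(G+\mathbb Ew)+K\mathbb E\|M_1\|^2 .$$

Insert this and (17) into (14). The coefficient of $G$ becomes

$$1+r-\varepsilon_1=(1-\omega)(1+r)+Ks,\qquad\omega=\frac{\varepsilon}{1+r}\in[0,1].$$

Apply (18) to the part $(1-\omega)(1+r)G$. Since $1+(1+r)(3+r)=R^2$, we obtain

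$$\begin{aligned}S\ge{}&(R^2-\varepsilon)S_2+K\mathbb E\|M_1\|^2+KsG\\&+\big(2-(1+r)^2-\omega(1-r)\big)Q+2(R-\omega)Z\\&+(1-\varepsilon_1)\mathbb Ew-2(1+r-\omega)\zeta .\end{aligned} \tag{19}$$

The last line is non-negative. Indeed, $2(1+r)\zeta=r(1+r)(1+s)\mathbb Ew$, while $r(1+r)\le2-\sqrt2<2/3$ and $\varepsilon_1+s\le1/3$.

By (5), the coefficient of $Q$ is at least $1/J=6/K$. Since $(R-\omega)^2\le\rho^2<6$, Young's inequality gives

$$\frac6KQ+2(R-\omega)Z\ge-K\,\mathbb E\|\Xi\|^2 .$$

Next, apply (9) to $S_2$ and use $R^2-\varepsilon\ge2$. Then (19) implies

$$S\ge(R^2-\varepsilon)(1-\varepsilon_2)\mathbb E\psi_*(\beta'')+K\Big(\mathbb E\|M_1\|^2+sG+2\mathbb E\|M_2\|^2-\mathbb E\|\Xi\|^2\Big).$$

We have $\mathbb E\|\Xi\|^2\le r^2sG+\mathbb E\|M_2\|^2$ and $2r^2\le1$. The last bracket is therefore at least $\mathbb E\|M_1\|^2+\mathbb E\|\Xi\|^2=\mathbb E\|M\|^2$. Finally, $(R^2-\varepsilon)(1-\varepsilon_2)\ge R^2(1-\varepsilon_2-\varepsilon/R^2)$. $\square$

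This lemma explains the dropout rates in (4). A short cycle with defect $1/c$ costs about $c$. Ignoring terms that vanish with $1/J$, we may assign accuracies $c_1,c_2$ to the two halves whenever

$$\frac1{\rho^2c_1}+\frac1{c_2}\le\frac1c .$$

The smallest possible value of $c_1+c_2$ is $(1+1/\rho)^2c$, which equals exactly $2c$. The cost of controlling the noise thus doubles at each level, just like the number of cycles, while the length grows by the factor $\rho$.

### 3.5 Convergence guarantees

**Theorem 3.5.** *(Acceleration by Dynamic Dropout). Under Assumption 2.1, take $L=d\ell$ and $J\ge3$. Run (1) with the schedule $\mathcal S_J(2J)$ from $\beta_0\in\operatorname{dom}\Psi$. The number of steps and the expected number of partial derivatives are both at most*

$$Cd\,2^JJ^2(J+\log d)^2 .$$

*With $T=T_J\ge\rho^J/(2\ell)$, the last iterate satisfies, for every $z\in\operatorname{dom}\Psi$,*

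$$\mathbb E\|\beta_+-z\|^2+2T\,\mathbb E\big[F(\beta_+)-F(z)\big]+\tfrac56T^2\,\mathbb E\psi_*(\beta_+)\le\|\beta_0-z\|^2. \tag{20}$$

*If the set $\mathcal M$ of minimizers of $F$ is non-empty, the following hold.*

*(a) We have $\mathbb EF(\beta_+)-\min F\le\ell\rho^{-J}\operatorname{dist}(\beta_0,\mathcal M)^2$.*

*(b) Suppose also that $F(\beta)-\min F\ge\frac\mu2\operatorname{dist}(\beta,\mathcal M)^2$ for all $\beta$, with $\mu>0$. Put $\kappa=\max\{1,\ell/\mu\}$ and $J=\max\{3,\lceil\log_\rho(2\kappa)\rceil\}$. After $t$ repetitions of the schedule, the mean squared distance to $\mathcal M$ is at most $2^{-t}\operatorname{dist}(\beta_0,\mathcal M)^2$. The expected number of partial derivatives is at most*

$$C\,t\,d\,\kappa^{\vartheta}\log^2(2\kappa)\log^2(2d\kappa).$$

*Proof.* The cost bound is Lemma 2.2. We show by induction that $\mathcal S_j(c)$ has defect $1/c$. The case $j=0$ is Lemma 3.3.

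In (4), we have $\varepsilon=(1+1/J)/c'\le1/J$, because $c'\ge2J$. Lemma 3.4 applies. Since $\rho^2(2-\sqrt2)=2+\sqrt2$, the new defect is at most

$$\frac1{\sqrt2\,c}+\frac{(1+1/J)^2}{\rho^2c'}\le\frac1c\Big(\frac1{\sqrt2}+\frac1{2+\sqrt2}\Big)=\frac1c .$$

In particular, $\mathcal S_J(2J)$ has defect at most $1/6$.

For deterministic $z$, expanding $\beta_+=\beta_0-V-M$ and using $\mathbb EM=0$ gives

$$2\,\mathbb E\langle V,z-\beta_+\rangle=\mathbb E\|\beta_+-z\|^2-\|\beta_0-z\|^2+\mathbb E\|V\|^2-\mathbb E\|M\|^2 .$$

The definition of $B$ therefore implies

$$S\le\|\beta_0-z\|^2-\mathbb E\|\beta_+-z\|^2-2T\,\mathbb E[F(\beta_+)-F(z)]+\mathbb E\|M\|^2 .$$

Comparing with (9) and using $K\ge1$ proves (20).

For (a), take $z$ to be the point of $\mathcal M$ closest to $\beta_0$. For (b), the same choice gives

$$(1+\mu T)\,\mathbb E\operatorname{dist}(\beta_+,\mathcal M)^2\le\operatorname{dist}(\beta_0,\mathcal M)^2 .$$

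Here $\mu T\ge1$ and $2^J\le8\kappa^\vartheta$. Conditioning at the start of each repetition completes the proof. $\square$

In part (a), the work of $k$ full gradients gives an error of order $k^{-1/\vartheta}$ up to logarithms, where $1/\vartheta>1.2715$. The classical rate is $k^{-1}$. Both parts include constrained problems, since $\Psi_j$ may be the indicator function of a closed interval.

## 4 Gradient descent with random minibatch sampling

### 4.1 Minibatches as dropout on the dual variables

Let $X$ be an $n\times d$ design matrix with rows $x_i^\top$. Take $f(u)=\frac12\|X^\top u\|^2$ and $\Psi_i(u_i)=-Y_iu_i$, and apply (1) to $u\in\mathbb R^n$. The vector $\beta=X^\top u$ then follows

$$\beta\longmapsto\beta+\alpha X^\top D(Y-X\beta),$$

which is the minibatch recursion of [12]. The same construction applies to regularized models with non-quadratic losses.

**Assumption 4.1.** *The losses $\phi_i:\mathbb R\to\mathbb R$ are convex with $\gamma$-Lipschitz derivatives. The regularizer $\Omega:\mathbb R^d\to\mathbb R$ is $\lambda$-strongly convex, with $\gamma,\lambda>0$, and $X\neq0$.*

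This includes logistic regression with a ridge or elastic net penalty. Let $\hat\beta$ minimize $n^{-1}\sum_i\phi_i(x_i^\top\beta)+\Omega(\beta)$, and put

$$\beta(u)=\nabla\Omega^*(X^\top u/n),\qquad\Psi_i(u_i)=\phi_i^*(-u_i),\qquad\kappa_0=\frac{\gamma\max_i\|x_i\|^2}{\lambda}.$$

A dual minibatch step selects each observation independently with probability $p$. For all selected $i$ simultaneously, it sets

$$u_i\longleftarrow\operatorname{prox}_{\alpha\Psi_i}\big(u_i-\alpha\,x_i^\top\beta(u)\big). \tag{21}$$

Once $X^\top u$ has been initialized, this step and the update of $X^\top u$ involve only the selected rows.

**Theorem 4.2.** *(Dual Minibatches). Under Assumption 4.1, there is a predetermined schedule for (21) such that $t$ repetitions, started at any $u_0\in\operatorname{dom}\Psi$, give*

$$\mathbb E\|\beta(u)-\hat\beta\|^2\le2^{-t}\,\frac{\|X\|^2}{\lambda^2n^2}\,\|u_0-\hat u\|^2,\qquad\hat u_i=-\phi_i'(x_i^\top\hat\beta).$$

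*The expected number of selected rows is at most*

$$C\,t\,\big(n+n^{1-\vartheta}\kappa_0^{\vartheta}\big)\log^4(2n+\kappa_0).$$

*Proof.* Put $f(u)=n\Omega^*(X^\top u/n)$, so that $\partial_if(u)=x_i^\top\beta(u)$. Then (21) is (1) in dimension $n$. Since $\nabla\Omega^*$ is $1/\lambda$-Lipschitz, Assumption 2.1 holds with $\ell=\max_i\|x_i\|^2/(\lambda n)$. Each $\Psi_i$ is $1/\gamma$-strongly convex, so we may take $\mu=1/\gamma$ and $\kappa=\max\{1,\kappa_0/n\}$.

Optimality of $\hat\beta$ gives $X^\top\hat u/n\in\partial\Omega(\hat\beta)$, and hence $\beta(\hat u)=\hat\beta$. Also $x_i^\top\hat\beta\in\partial\phi_i^*(-\hat u_i)$, so $\hat u$ minimizes $f+\Psi$. Apply Theorem 3.5(b) and the bound $\|\beta(u)-\hat\beta\|\le\|X\|\,\|u-\hat u\|/(\lambda n)$. $\square$

Standard dual coordinate ascent has the factor $n+\kappa_0$ [16]. Theorem 4.2 improves it by a power of $\kappa_0/n$, up to logarithms, when $\kappa_0>n$. It does not require the data to be fitted exactly.

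### 4.2 Minibatches in the primal problem

**Assumption 4.3.** *The function $f=n^{-1}\sum_{i=1}^nf_i$ is convex with an $L$-Lipschitz gradient. Each $f_i$ is differentiable, and for some $\nu\ge1$ the strong growth condition holds:*

$$\frac1n\sum_i\|\nabla f_i(\beta)\|^2\le\nu\|\nabla f(\beta)\|^2\qquad\text{for all }\beta .$$

Construct $\mathcal S_J(2J)$ with $\ell=L$, and replace $s_0=0$ by $s_0=\sigma$ in each short cycle. Execute a pair $(h,s)$ as

$$\beta\longmapsto\beta-\frac h{np}\sum_iD_{ii}\nabla f_i(\beta),\qquad p=\min\Big\{1,\frac\nu{ns}\Big\}, \tag{22}$$

where $D$ is an $n\times n$ $p$-dropout matrix.

**Theorem 4.4.** *(Primal Minibatches). Under Assumption 4.3, this schedule satisfies (20) with $F=f$ and $\psi_*=\|\nabla f\|^2$. It uses at most $CJ^32^J$ steps and an expected $C\nu J^42^J$ component gradients. If $f$ is also $\mu$-strongly convex and $\kappa=L/\mu$, then an expected $C\nu\kappa^\vartheta\log^4(2\kappa)$ component gradients suffice to halve the mean squared distance to the minimizer.*

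*Proof.* The step (22) has the form $\beta-h(g+\xi)$ with $g=\nabla f(\beta)$. Conditionally on the past, $\xi$ is centered and

$$\mathbb E\|\xi\|^2\le\frac{\nu(1-p)}{np}\|g\|^2\le s\|g\|^2 .$$

Convexity gives (6) with $w=0$, and $L$-smoothness gives (7) with $\ell=L$. These are the only properties of the noise and the step used in Sections 3.3–3.5. The equality $s_0=0$ was needed only to ensure $s_0w_0=0$, which now holds because $w_0=0$. The upper bounds on $s_0$ used in Lemma 3.3 remain true for $s_0=\sigma$.

The expected batch size is at most $\nu/s$. Since $s_0=s_1$ in every modified cycle, Lemma 2.2 bounds the sum of $1/s$ over all steps by $CJ^42^J$. The last claim follows as in Theorem 3.5(b). $\square$

Under strong growth, the standard bounds are $\nu\kappa$ for a constant learning rate and $\nu\sqrt\kappa$ with momentum [17].

## 5 Constant dropout rates in the linear model

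We now show that the learning rates alone cannot produce the gain in Theorem 3.5. Consider $f(\beta)=\frac12\|X\beta\|^2$ and $\Psi=0$, where the Gram matrix $\mathbb X=X^\top X$ satisfies

$$\max_j\mathbb X_{jj}\le1,\qquad\lambda_{\min}(\mathbb X)\ge1/\kappa. \tag{23}$$

These problems satisfy the hypotheses of Theorem 3.5(b) with $\ell=1$ and $\mu=1/\kappa$.

**Theorem 5.1.** *(No Acceleration at a Constant Rate). Let $\kappa\ge3$ and $d\ge\kappa\log^4\kappa$. Fix $p\in(0,1]$ and real learning rates $\alpha_1,\dots,\alpha_m$. Suppose that the iterates $\beta_k=(I-\alpha_kD_k\mathbb X)\beta_{k-1}$, with independent $p$-dropout matrices $D_k$, satisfy*

$$\mathbb E\|\beta_m\|^2\le\tfrac12\|\beta_0\|^2$$

*for every $\beta_0$ and every design obeying (23). Then the expected number of partial derivatives satisfies $mpd\ge d\kappa/C$.*

*Proof.* Write $h_k=\alpha_kp$ and $p_0=(30\log\kappa)^{-2}$.

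*Case 1: $p>p_0$.* Let $v=d^{-1/2}(1,\dots,1)^\top$. For $\lambda\in[1/\kappa,d/2]$, the matrix

$$\mathbb X=\kappa^{-1}I+(\lambda-\kappa^{-1})vv^\top$$

satisfies (23). Starting from $\beta_0=v$ gives $\mathbb E\beta_m=P(\lambda)v$, where $P(\lambda)=\prod_k(1-h_k\lambda)$. By Jensen's inequality, $|P|\le2^{-1/2}$ on $[1/\kappa,d/2]$.

Chebyshev's extremal property [15] implies that a polynomial of degree at most $m$ satisfies, for $0<a<b$,

$$|P(0)|\le\Big(\frac{\sqrt{b/a}+1}{\sqrt{b/a}-1}\Big)^m\max_{[a,b]}|P| .$$

Here $P(0)=1$ and $b/a=d\kappa/2\ge4$. Hence $m\ge\sqrt{d\kappa}/C\ge\kappa\log^2\kappa/C$, and $mp\ge\kappa/C$.

*Case 2: $p\le p_0$.* Take $\mathbb X=\lambda I$ with $\lambda\in[1/\kappa,1]$. The hypothesis becomes

$$\prod_k\Big(1-2h_k\lambda+\frac{h_k^2\lambda^2}p\Big)\le\frac12 .$$

Factors with $h_k\le0$ or $h_k\ge2p\kappa$ are at least one throughout this interval. Delete them, and let $H$ be the sum of the remaining $h_k$.

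For $h>0$ and $y=h^2\lambda^2/p$, we have $2h\lambda\le\sqrt p\,(1+y)\le(1+y)/4$. It follows that $\log(1-2h\lambda+y)\ge\log(1+y)-3h\lambda$. Therefore

$$\log2+\sum_k\log\Big(1+\frac{h_k^2\lambda^2}p\Big)\le3\lambda H\qquad\text{for all }\lambda\in[1/\kappa,1]. \tag{24}$$

Taking $\lambda=1/\kappa$ gives $H\ge\kappa\log2/3$.

Call a step large if $h_k>\sqrt p$. For such a step, $\lambda_k=\sqrt p/h_k$ lies in $[2/\kappa,1]$. On $[\lambda_k/2,\lambda_k]$, its term in (24) is at least $\log(5/4)>1/5$. Integrating (24) against $\lambda^{-2}\,d\lambda$ yields

$$\sum_{k\text{ large}}\frac{h_k}{5\sqrt p}\le3H\log\kappa .$$

Since $p\le p_0$, the large steps contribute at most $H/2$ to $H$.

For the remaining steps, use (24) at $\lambda=1$ and $\log(1+y)\ge y/2$ on $[0,1]$. Their squares sum to at most $6pH$. By the Cauchy–Schwarz inequality, $(H/2)^2\le6mpH$. Thus $mp\ge H/24\ge\kappa\log2/72$. $\square$

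For example, let $d=\kappa^2$ with $\kappa$ a large integer. The best predetermined schedule with a constant dropout rate is then slower than the schedule of Section 2 by a factor of at least $\kappa^{0.2135}/(C\log^4\kappa)$ in the worst case.

## 6 Conclusion and Future Work

In high dimension, the dropout rate and the learning rate cannot be substituted for each other. At a constant dropout rate, no predetermined learning rates improve the worst-case order $d\kappa$, even for least squares. Scheduling both rates gives $d\kappa^\vartheta$, up to logarithms, for all objectives satisfying Assumption 2.1 and quadratic growth. The schedule spends its accuracy unevenly, because errors made in the second half of a block matter more than errors made in the first.

The constants and logarithmic factors are large. The results establish an order of complexity, and we make no claim about performance at practical problem sizes.

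### 6.1 Future Work

- **The optimal exponent.** We prove no lower bound for schedules that vary both rates. The exponent $\vartheta$ matches the silver schedule, but its optimality in this setting is not established here.
- **Noise that persists at the minimizer.** Our analysis needs noise proportional to the gradient, or to its proximal version. It does not cover dropout inside the forward pass, or primal minibatch descent without strong growth.
- **Unequal coordinates.** If coordinate $j$ has smoothness $\ell_j\ge\mu$, coordinate-dependent dropout rates might reduce the cost to $\sum_j(\ell_j/\mu)^\vartheta$, up to logarithms.

## 7 Appendices

### A Proof of Lemma 2.2

*The parameters.* Since $J\ge3$, we have $\rho\sqrt3/2\le R\le\rho$. This gives $1/12\le r\le\sqrt2-1$. The inequality $1-\sqrt{1-y}\ge y/2$, with $y=1/(J+1)$, gives $\rho-R\ge\rho/(2J+2)$. Consequently,

$$2-(1+r)^2=(\rho-R)(\sqrt2+1+r)\ge\frac{\rho^2}{2(J+1)}\ge\frac2J .$$

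Moreover, $R^J\ge e^{-1/2}\rho^J\ge\rho^J/2$. This proves (5).

*The accuracies.* Unfolding (4) $i$ times produces $2^i$ sub-schedules. All their accuracy parameters are at least $2J$. Let $A_i$ be the sum of these parameters, so that $A_0=2J$. For $J\ge3$,

$$c'+\sqrt2\,c\le2J+2(1+1/J)c .$$

Hence $2^{-(i+1)}A_{i+1}\le(1+1/J)2^{-i}A_i+J$, and

$$A_i\le e(2J+J^2)2^i\le5J^22^i,\qquad0\le i\le J. \tag{25}$$

*The long steps.* There are $2^J-1$ long steps. By (4) and (25), their values of $1/s$ sum to at most

$$KJ\sum_{i=1}^JA_i\le60J^42^J .$$

*The short cycles.* There are $2^J$ short cycles, each with exactly one step having $s=0$. By (25), each has $c\le5J^22^J$, so $\log q\le C\Lambda$. Its number of steps is at most $Cc(L/\ell)\Lambda$, and

$$\sum_{m=1}^{N-1}\frac1{s_m}\le\frac{2(1+\log N)}\sigma\le Cc\Lambda^2 .$$

Summing over the cycles and using (25) with $i=J$ proves the bounds on the number of steps and on $\sum1/s$. The bound on $\sum_kp_k$ follows because $p=1$ when $s=0$, and $p\le1/s$ otherwise. $\square$
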